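# Formal Expected Value Bounds for Neural Networks in Subcubic Time at Fixed Depth and Normalized Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Checking a neural ranking supermartingale requires a guaranteed bound on the expected value of a neural network. Partitioning the disturbance space gives such a bound at a cost exponential in its dimension. We give a deterministic algorithm that uses $O(n^{2.38})$ arithmetic operations at any fixed depth and accuracy $\epsilon$, where $n$ bounds the input dimension and all layer widths. It allows arbitrary weights, 1-Lipschitz scalar activations, and independent inputs with fourth central moments at most $s^4$. It finds the expected output within Euclidean distance $\epsilon Ls\sqrt n$, where $L$ bounds the product of the spectral norms of the layers. Depth and accuracy affect only the constant factor, which is very large. As an application, we consider neural control systems with a mean-square contracting plant and a fixed number of actuators. For fixed depth, norm bounds, noise scale, contraction rate, margin and horizon, we verify almost-sure reachability from all initial states in $O(n^{2.38})$ operations. This certifies almost-sure asymptotic stability when the target is closed under the dynamics.

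## Introduction

A learned controller can be trusted in a safety-critical system only if the system returns to its operating region after a disturbance. For stochastic systems, Lechner, Žikelić, Chatterjee and Henzinger (2022) showed how to certify this with a *ranking supermartingale (RSM)*, a nonnegative function whose expected value drops at every step taken outside the region. Their method trains a neural network as a candidate RSM and passes it to a verifier.

The verifier faces a problem with no counterpart in deterministic control. It must bound the *expected value* of a network, and the bound must hold with certainty, which a Monte Carlo estimate cannot offer. Lechner et al. singled out this problem and solved it by dividing the disturbance space into cells. This works well for two disturbance coordinates. With $p$ coordinates, even halving each of them produces $2^p$ cells.

This leaves a basic question. Sampling estimates an expected value at a cost that hardly depends on the dimension. How much more does certainty cost?

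In this work, we show that at fixed depth and normalized accuracy it costs little more than multiplying the weight matrices. Our algorithm is deterministic and works for all weights. Its running time is $O(n^{2.38})$ for width $n$, and the exponent depends on neither depth nor accuracy. When the number of inputs is proportional to $n$, its error bound matches the standard root-mean-square bound for Monte Carlo estimation with $O(\epsilon^{-2})$ samples.

The obstacle to a fixed exponent is dependence between neurons. Higher accuracy involves correlations among more neurons, and there are $n^k$ correlations of order $k$. We never list them. We write the expected output, up to a small error, as a combination of sums indexed by small graphs without bridges. Such a graph can be dismantled one path at a time while staying bridgeless. We prove that the matrix carried by the removed path then needs to be known only *entrywise*. In that weak sense, every matrix of bounded spectral norm is close to an average of polylogarithmically many rank-one matrices.

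We then turn to the second exponential cost of the verifier, its grid over the state space. For contracting plants with few actuators we remove this cost too. The closed loop need not contract.

Our results concern asymptotic complexity. The constants are far too large for the algorithms to be run as stated.

**Contributions** We prove the following.

1. For networks of fixed depth with independent inputs, formal bounds on the expected output, with error $\epsilon Ls\sqrt n$ for any fixed $\epsilon$, take $O(n^{2.38})$ operations (Theorem 1).
2. The sum associated with any fixed bridgeless graph of $n\times n$ contractions can be approximated deterministically within $\delta n$, for any fixed $\delta$, with the same exponent (Theorem 2).
3. For contracting neural plants with a fixed number of actuators and fixed remaining parameters, there is a sound $O(n^{2.38})$ verifier for almost-sure reachability. It succeeds whenever some RSM proves sufficiently fast stabilization with a margin (Theorem 4).

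## Related Work

**Neural supermartingales** RSMs originate in the analysis of probabilistic programs (Chakarov and Sankaranarayanan 2013). The neural approach of Lechner et al. (2022) has been extended to reach-avoid objectives (Žikelić et al. 2023), and complete proof rules have been studied for $\omega$-regular objectives (Abate et al. 2026). Our subject is the cost of the expected values that occur in such rules.

**Expected values of networks** Gründler, Maibaum and Petersen (2026) certify integrals of networks by adaptive subdivision. Feischl, Gräßle and Zehetgruber (2026) reduce quadrature to model counting. Neither gives a running time polynomial in the dimension and the network size.

The closest work is by Wu et al. (2026), who estimate expected outputs without sampling by propagating cumulants. Their algorithms are faster than ours and reach finer accuracy. Their theorems assume independent Gaussian weights and polynomial activations, and they bound the error on average over the weights. Verification needs a guarantee for the particular network that was trained.

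**Derandomization** Pseudorandom generators for polynomial threshold functions (Meka and Zuckerman 2013) give running times whose exponent grows with the degree. De and Servedio (2014) remove the accuracy from the exponent for an explicitly given polynomial of fixed degree. For a network, the degree needed grows with the accuracy. We know of no earlier deterministic algorithm for our problem whose exponent is independent of accuracy and depth.

**Graphs of matrices** Polynomial approximation and tree expansions are standard in the study of approximate message passing (Bayati, Lelarge and Montanari 2015; Wang, Zhong and Fan 2024; Gorini et al. 2026). There, randomness or delocalization of the matrices makes most graphs negligible. We assume neither and evaluate every graph. Our Lemma 1 is a known bound on graph sums (Bai and Silverstein 2010; Mingo and Speicher 2012). Entrywise approximation by matrices of logarithmic rank is also well known (Alon et al. 2013). What is new is the algorithm that combines these two facts, together with a polynomial approximation theorem valid for arbitrary weights of bounded spectral norm.

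**Abstractions without state grids** Le Corronc, Girard and Gössler (2013) and Zamani, Abate and Girard (2015) represent the state of an incrementally stable system by its recent inputs. Our verifier borrows this idea. Theorem 1 lets it evaluate the resulting distributions with certainty, even when the noise is large.

## Preliminaries

Unmarked norms are Euclidean for vectors and spectral for matrices. The letter $C$ denotes absolute constants. We write $[y]_M$ for $y$ clipped coordinatewise to $[-M,M]$.

**Networks** A network of *depth* $D\ge1$ is a map
$$
F(x)=W_{D+1}a^D+b_{D+1},\qquad a^0=x,\qquad a^l=\sigma^l(W_la^{l-1}+b_l).
$$
Each $\sigma^l$ applies a 1-Lipschitz function $\mathbb R\to\mathbb R$ to each coordinate, and this function may differ between neurons. The network has *width* $n\ge2$ if its input, hidden layers and output all have dimension at most $n$.

A network is supplied with positive numbers $L_l\ge\|W_l\|$. Their product $L$ is its *norm bound*, the layerwise Lipschitz estimate of Szegedy et al. (2014). The function $y\mapsto\sigma(cy)/c$ is 1-Lipschitz whenever $\sigma$ is, so $F/L$ can be rewritten with all $\|W_l\|\le1$. We call such a network *normalized*, and we pad its layers with zeros to dimension $n$.

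**Disturbances** The vector $\omega\sim d$ has independent coordinates. It has *scale* $s>0$ if $\mathbb E(\omega_i-\mathbb E\omega_i)^4\le s^4$ for all $i$.

**Cost model** We count arithmetic operations, comparisons, and evaluations of activations and of the quantile functions of the $\omega_i$. Two $n\times n$ matrices can be multiplied in $O(n^{2.376})$ operations (Coppersmith and Winograd 1990).

**Stability and RSMs** A control system evolves by $x_{j+1}=f(x_j,\pi(x_j),\omega_j)$ on a compact set $\mathcal X$, with independent $\omega_j\sim d$. Let $T$ be the first time it visits a target $\mathcal X_s$. The target is *closed under the dynamics* if no trajectory leaves it. Such a target is *almost-surely (a.s.) asymptotically stable* if $\operatorname{dist}(x_j,\mathcal X_s)\to0$ a.s. from every initial state.

An *RSM with decrease $\eta>0$* is a continuous function $V\ge0$ satisfying
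$$
\mathbb E\,V(f(x,\pi(x),\omega))\le V(x)-\eta\qquad(x\in\mathcal X\setminus\mathcal X_s). \tag{1}
$$
It guarantees $\mathbb E_x T\le V(x)/\eta$ (Lechner et al. 2022, Theorem 2 and Proposition 1).

## Theoretical Results

Our main result is the following.

**Theorem 1.** *There is a deterministic algorithm that takes a network $F$ of depth $D$, width $n$ and norm bound $L$, a product distribution $d$ of scale $s$, and $\epsilon\in(0,1/2]$, and returns a vector $v$ with*
$$
\|v-\mathbb E_{\omega\sim d}F(\omega)\|\le\epsilon Ls\sqrt n .
$$
*It uses at most $\exp\big((1/\epsilon)^{C^D}\big)\cdot n^{2.38}$ operations.*

With $n$ outputs, the root-mean-square error per output is at most $\epsilon Ls$. For comparison, replacing $\omega$ by its mean gives the bound with $\epsilon=1$. That is sharp up to a constant already for Gaussian inputs and $F(\omega)=(|\omega_i|)_i$.

Theorem 1 bounds the left side of (1) from above and below whenever $V$ and the map $\omega\mapsto f(x,\pi(x),\omega)$ are networks. If the noise is additive, this places no restriction on the drift or the policy.

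For fixed depth, the cost is exponential in a power of $1/\epsilon$. A polynomial dependence would have strong consequences. A majority circuit of depth $D$ and size $n$ is a network with $L\le n^{O(D)}$, so its acceptance probability could then be approximated in deterministic polynomial time.

The proof of Theorem 1 rests on the next two theorems. All proofs are in the Supplementary Material.

**Graph sums** A *labelled graph* $G$ is a finite connected multigraph, possibly with loops, with a root $o$. Each vertex $v$ has a weight vector $w^v\in[-1,1]^n$. Each edge $e$ has an orientation $(u,v)$ and a matrix $A^e\in\mathbb R^{n\times n}$ with $\|A^e\|\le1$. Its *graph sum* is the vector
$$
Z(G)_a=\sum_{i\,:\,i(o)=a}\ \prod_v w^v_{i(v)}\prod_{e=(u,v)}A^e_{i(u),i(v)},
$$
where $i$ assigns an index in $\{1,\dots,n\}$ to every vertex. The graph is *bridgeless* if it stays connected after any one edge is deleted, ignoring orientations.

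**Theorem 2.** *Given a bridgeless labelled graph $G$ with $k\ge1$ edges and $\delta\in(0,1/2]$, one can deterministically compute $\tilde Z$ with $\|\tilde Z-Z(G)\|_1\le\delta n$ in at most $\exp\big((k+\log(1/\delta))^C\big)\cdot n^{2.38}$ operations.*

The key estimate concerns a bridgeless graph with one extra edge carrying an arbitrary matrix $\Delta$. The resulting sum has $\ell_1$ norm at most $n\max_{i,j}|\Delta_{ij}|$, however large $\|\Delta\|$ is.

**Centered networks** Bridges are avoided by centering every layer. Let $g$ be a standard Gaussian vector in $\mathbb R^n$. For a random vector $X$, put
$$
X^\circ=X-\mathbb EX,\qquad \|X\|_{\rm av}=\big(\tfrac1n\mathbb E\|X\|^2\big)^{1/2}.
$$
A *centered network* is a sequence
$$
X^0=g,\qquad X^l=\psi^l\big(W_l(X^{l-1})^\circ\big),\qquad\|W_l\|\le1, \tag{2}
$$
where $\psi^l$ acts coordinatewise. We call a function *$K$-regular* if it is 1-Lipschitz on $\mathbb R$ and equals a real power series $\sum_jc_jy^j$ with $|c_j|\le K^{j+1}/j!$.

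**Theorem 3.** *For integers $K\ge2$ and $D\ge1$ there are explicit degrees $q_1,\dots,q_D$, with product at most $K^{36^D}$, such that the following holds for every $n$. In a centered network with $K$-regular activations, replace those of layer $l$ by their Taylor polynomials of degree $q_l$. The output $\tilde X^D$ of the resulting centered network satisfies $\|\tilde X^D-X^D\|_{\rm av}\le D/K$.*

Polynomials magnify rare large values, and a spectral norm bound controls only second moments. The proof therefore chooses the degrees from the last layer backwards. It compares each polynomial layer with a sequence of clipped layers, to which Gaussian concentration applies.

## Method for Stability Verification

### Evaluating graph sums

An *ear* is a path whose ends, possibly equal, lie in a given graph, and whose edges and inner vertices are new. A connected multigraph is bridgeless exactly when it can be built from any one of its vertices by adding ears (Robbins 1939). We fix such a construction starting from the root and undo it.

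The procedure uses an integer $\lambda$ and a small multiset $\Xi\subseteq\{\pm1\}^n$, both specified in the proof of Theorem 2.

> **Algorithm 1: Peel$(G)$**
>
> 1. If $G$ has no edges, return the weight vector of the root.
> 2. Remove the last ear, with ends $u$ and $v$, leaving a graph $G'$. Let $A$ be the product, from $u$ to $v$, of the ear's edge matrices and the diagonal matrices of its inner weights. Transpose the matrices of edges traversed backwards.
> 3. Obtain $\hat A$ from $A$ by zeroing all entries of absolute value below $2^{-\lambda}$.
> 4. For each $\xi\in\Xi$, form $G_\xi$ from $G'$. Multiply the weight at $u$ coordinatewise by $[\hat A\xi]_{4\lambda}/(4\lambda)$, and the weight at $v$ by $\xi$.
> 5. Return $4\lambda$ times the average of Peel$(G_\xi)$ over $\xi\in\Xi$.

### Expected value computation

One extra layer approximately turns Gaussian inputs into inputs with distribution $d$. It thus suffices to treat a normalized network with input $g$. We estimate its means layer by layer and describe the fluctuations by a centered network. The integer $\kappa$ sets the accuracy.

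> **Algorithm 2: Expected value of a normalized network**
>
> Set $m^0=0$. For $l=1,\dots,D$:
>
> 1. Set $\mu=W_lm^{l-1}+b_l$.
> 2. Let $\psi^l_a$ be the $\kappa^3$-regular approximation of $y\mapsto\sigma^l_a(\mu_a+y)-\sigma^l_a(\mu_a)$ given by Lemma 5. This defines $X^l$ by (2).
> 3. Apply Theorem 3 to the first $l$ layers and expand $\mathbb E\tilde X^l$ into graph sums. Evaluate these by Algorithm 1 to obtain an estimate $z^l$.
> 4. Set $m^l=\sigma^l(\mu)+z^l$.
>
> Return $W_{D+1}m^D+b_{D+1}$.

### Verifier

We now treat all initial states at once, under the following assumptions. The verifier takes them as given.

- **(A1)** The state space is $\mathcal X=[-1,1]^m$, and the action space $\mathcal U$ is a box in $[-\sqrt n,\sqrt n]^r$. The target is $\mathcal X_s=\{x\in\mathcal X:h(x)\le0\}$.
- **(A2)** The maps $f,\pi,h$ are networks of depth at most $D$, width $n$ and norm bound at most $L$, where $L\ge1$. The distribution $d$ has scale $s$. Moreover $\pi(\mathcal X)\subseteq\mathcal U$ and $f(\mathcal X\times\mathcal U\times\operatorname{supp}d)\subseteq\mathcal X$.
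- **(A3)** For a known $\rho\in[0,1)$, all $x,x'\in\mathcal X$ and all $u\in\mathcal U$,
$$
\mathbb E\|f(x,u,\omega)-f(x',u,\omega)\|^2\le\rho^2\|x-x'\|^2.
$$

An action of size $\sqrt n$ can shift every state coordinate by a constant, so feedback can destroy contraction. Assumption (A3) may also hold only because of the noise. For example, let $f=[Wx+Bu+\omega]_1$ with identically distributed centered Gaussian $\omega_i$. Then the inequality holds with $\rho^2=\|W\|^2\,\mathbb P[|\omega_1|\le1]$.

For large $n$, the verifier uses *test trajectories*. Each starts at the origin, applies $H$ actions from a grid on $\mathcal U$, and then follows $\pi$ for $t$ steps. The verifier estimates the expected final value of $h$ on every test trajectory by Theorem 1. It accepts if all estimates are sufficiently negative.

**Theorem 4.** *Fix $D,L,s,r,\rho$, a margin $\epsilon\in(0,1/2]$ and a horizon $t\ge1$. There are an integer $H$ and a deterministic verifier using $O(n^{2.38})$ operations, with $H$ and the implied constant depending only on these parameters, such that the following hold under (A1)–(A3).*

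1. *If the verifier accepts, then $\mathbb E_xT\le8L(H+t)/\epsilon$ for every $x\in\mathcal X$. In particular, $\mathcal X_s$ is reached a.s., and it is a.s. asymptotically stable if it is closed under the dynamics.*
2. *The verifier accepts if $\mathbb E_xh(x_t)\le-\epsilon\sqrt n$ for every $x\in\mathcal X$.*
3. *The verifier accepts if $\{x\in\mathcal X:h(x)\le-2\epsilon\sqrt n\}$ is nonempty, is closed under the dynamics, and has an RSM $V$ with decrease $\eta$ such that $\max V/\eta\le\epsilon t/(2L)$.*

In part 3, the RSM need not be a network, and the verifier does not have to find it.

### Necessity of the assumptions

Theorem 1 needs neither contraction nor a bound on the number of actuators. Both enter through the quantifier over initial states, and neither can simply be dropped.

**Proposition 1.** *Suppose that $\rho=1$ is allowed, or that $r$ may grow with $n$. Then, for some fixed values of the other parameters, no polynomial-time verifier satisfies parts 1 and 2 of Theorem 4 unless $\mathrm P=\mathrm{NP}$.*

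## Conclusion

At fixed depth and normalized accuracy, the expected output of a neural network can be bounded with certainty at nearly the cost of matrix multiplication. For contracting plants with few actuators, this yields a stability verifier that is polynomial in both the state and the disturbance dimension.

Two questions remain. Our constant is triply exponential in the depth, and we do not know how far it can be reduced. Our error is also measured against the largest layer width. For networks much wider than their input dimension $p$, it would be valuable to replace $\sqrt n$ by $\sqrt p$ while keeping a fixed exponent.

# Supplementary Material

## Standard Facts Used in the Proofs

**Gaussian concentration** We call a random vector *$R$-Lipschitz* if it is an $R$-Lipschitz function of $g$. If $Y$ is centered and $R$-Lipschitz, each coordinate has variance at most $R^2$ and satisfies $\mathbb P[|Y_a|>M]\le2e^{-M^2/(2R^2)}$. Integrating this tail gives $\mathbb EY_a^6\le96R^6$ and
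$$
\|Y-[Y]_M\|_{\rm av}\le2Re^{-M^2/(4R^2)}. \tag{3}
$$

**Wick products** The Wick product $:\!g_{i_1}\cdots g_{i_k}\!:$ equals $1$ for $k=0$ and $g_{i_1}$ for $k=1$. It has mean zero for $k\ge1$. The product of two Wick products is a sum over all partial matchings between the factors of the first and those of the second. A matching contributes the product of the covariances of its pairs, times the Wick product of the unmatched factors (Janson 1997, Chapter 3).

**Small-bias spaces** For $j\ge1$ and $\beta\in(0,1)$ there is a multiset $\Xi\subseteq\{\pm1\}^n$ of size $O((j\log n/\beta)^2)$ on which every product of between $1$ and $j$ distinct coordinates has average at most $\beta$ in absolute value. It can be listed in time $n\cdot\operatorname{poly}(j,\log n,1/\beta)$ (Naor and Naor 1993; Alon et al. 1992).

## Proof of Theorem 2

We include a proof of the first lemma, following Mingo and Speicher (2012), because we need its rooted form.

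**Lemma 1.** *If $G$ is a bridgeless labelled graph, then $\|Z(G)\|_\infty\le1$.*

*Proof.* We construct a directed acyclic graph with one source and one sink. Its nodes are copies of vertices of $G$, and copies of the same vertex are connected through arcs labelled by the identity matrix. Start with two copies of the root joined by an identity arc, and add the ears in order.

If an ear has distinct ends, choose a copy of each. Direct the ear from the earlier to the later copy in a topological order.

If the ends coincide, choose a copy of that vertex other than the sink. Split it into two nodes joined by an identity arc, with the first keeping the incoming arcs and the second the outgoing arcs. Direct the ear from the first node to the second.

Both steps preserve acyclicity and the uniqueness of the source and sink. Transpose matrices where directions were reversed, and place each vertex weight on one copy. The identity arcs force all copies of a vertex to receive the same index. So $Z(G)_a$ equals the sum for the new graph with index $a$ at the source and the sink.

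Evaluate this sum in topological order, keeping one tensor factor $\mathbb R^n$ for each arc from a processed node to an unprocessed one. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Up to its weight, the source produces a tensor power of $\mathbf e_a$. Each arc applies a contraction to one factor. An inner node with weight $w$, in-degree $\alpha\ge1$ and out-degree $\alpha'\ge1$ applies
$$
\sum_iw_i\,\mathbf e_i^{\otimes\alpha'}(\mathbf e_i^{\otimes\alpha})^{\top},
$$
which has norm $\|w\|_\infty\le1$. The sink takes an inner product with a vector of norm at most one. Hence $|Z(G)_a|\le1$. ∎

Write $G+\Delta$ for $G$ with an extra edge $(u,v)$ carrying a matrix $\Delta$ of any norm.

**Lemma 2.** *If $G$ is a bridgeless labelled graph, then $\|Z(G+\Delta)\|_1\le n\max_{i,j}|\Delta_{ij}|$.*

*Proof.* By scaling, assume $\max|\Delta_{ij}|\le1$. Multiply the root weight by the signs of the entries of $Z(G+\Delta)$. The $\ell_1$ norm then becomes the sum over all index assignments.

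Group the assignments by the index $i$ at $u$. For fixed $i$, the extra edge only multiplies the weight at $v$ by the row $(\Delta_{ij})_j\in[-1,1]^n$. The group's contribution is therefore the $i$-th entry of the graph sum of a bridgeless labelled graph rooted at $u$. By Lemma 1, each of the $n$ groups contributes at most one. ∎

For an integer $\lambda\ge2$, let $\Xi$ be the small-bias space with $j=2\lambda$ and $\beta=2^{-2\lambda^2}$. It has size $2^{O(\lambda^2)}\log^2n$.

**Lemma 3.** *Let $\|A\|\le1$, and let $\hat A$ be as in Algorithm 1. Every entry of $A-\mathbb E_{\xi\in\Xi}\,[\hat A\xi]_{4\lambda}\,\xi^\top$ has absolute value at most $3\cdot2^{-\lambda}$.*

*Proof.* Passing from $A$ to $\hat A$ changes each entry by at most $2^{-\lambda}$. A row of $\hat A$ has Euclidean norm at most one, and its nonzero entries have absolute value at least $2^{-\lambda}$. Its $\ell_1$ norm is thus at most $2^\lambda$. Consequently
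$$
\big|\mathbb E_\xi(\hat A\xi)_i\xi_j-\hat A_{ij}\big|\le\beta2^\lambda\le2^{-\lambda}.
$$
For independent signs, the $2\lambda$-th moment of $(\hat A\xi)_i$ is at most $(2\lambda-1)!!$. Expanding the power into monomials gives
$$
\mathbb E_\xi(\hat A\xi)_i^{2\lambda}\le(2\lambda-1)!!+\beta2^{2\lambda^2}\le(2\lambda)^\lambda.
$$
So the mean absolute change caused by clipping is at most $(2\lambda)^\lambda/(4\lambda)^{2\lambda-1}\le2^{-\lambda}$. Adding the three errors proves the lemma. ∎

*Proof of Theorem 2.* In Algorithm 1, the graph $G'$ is bridgeless and contains the root, and $\|A\|\le1$. Summing over the inner vertices of the ear gives $Z(G)=Z(G'+A)$. By linearity,
$$
Z(G)-4\lambda\,\mathbb E_\xi Z(G_\xi)=Z(G'+\Delta),
$$
where $\Delta$ is the error matrix of Lemma 3. By Lemma 2, this difference has $\ell_1$ norm at most $3\cdot2^{-\lambda}n$.

Each $G_\xi$ is a bridgeless labelled graph with one ear fewer. Let $nE_c$ be the worst $\ell_1$ error on graphs with $c$ ears. Then
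$$
E_0=0,\qquad E_c\le3\cdot2^{-\lambda}+4\lambda E_{c-1}.
$$
There are at most $k$ ears, so the error is at most $3\cdot2^{-\lambda}(4\lambda)^kn$.

Take $\lambda=36k^2+2\lceil\log_2(3/\delta)\rceil$. Then $k\log_2(4\lambda)\le3k\sqrt\lambda\le\lambda/2$, and the error is at most $\delta n$.

There are at most $(k+1)|\Xi|^k$ calls. Each uses $O(k)$ matrix products and $|\Xi|$ matrix-vector products. The total cost, including the construction of $\Xi$, is
$$
2^{O(k\lambda^2)}(\log 2n)^{O(k)}\,n^{2.376}.
$$
Finally, $(\log2n)^{Ck}\le\exp\big(C^2k^2+(\log\log2n)^2\big)$, and $\exp((\log\log2n)^2)=O(n^{0.004})$. This gives the stated bound. ∎

## Proof of Theorem 3

Define, for $l=D,\dots,1$,
$$
N_D=K,\qquad q_l=(50KN_l)^2,\qquad N_{l-1}=19q_l^2N_l.
$$
Since $N_l\ge K\ge2$, we have $N_{l-1}\le2^{27}N_l^9\le N_l^{36}$. Hence $\prod_lq_l\le N_0\le K^{36^D}$.

Let $P$ be the Taylor polynomial of degree $q\ge2K$ of a $K$-regular function $\psi$. For $M\ge1$ and $|y|\le M$, the coefficient bounds and $K^2\le e^K$ give
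$$
|P'(y)|\le(eM)^q,\qquad|P'(y)|\le e^{2KM}. \tag{4}
$$
If also $q\ge e^2KM$, then
$$
|P(y)-\psi(y)|\le K\sum_{j>q}(eKM/j)^j\le Ke^{-q}. \tag{5}
$$

Let $P^l$ denote the polynomial activations of layer $l$. On random vectors with all moments finite, define
$$
\Psi_D(X)=X,\qquad\Psi_{l-1}(X)=\Psi_l\big(P^l(W_lX^\circ)\big).
$$
Thus $\Psi_l$ applies the polynomial layers after layer $l$, and $\Psi_0(g)=\tilde X^D$.

For fixed $n$, Hölder's inequality shows that $\Psi_l$ preserves convergence in all finite moments. In particular, for Lipschitz $Y$,
$$
\Psi_l\big(P^l([Y]_M)\big)\to\Psi_l\big(P^l(Y)\big)\quad\text{in }\|\cdot\|_{\rm av}\text{ as }M\to\infty. \tag{6}
$$

**Step 1: continuity that is uniform in $n$.** We claim that for all $R\ge1$, all $\theta\ge2$ and all $R$-Lipschitz $X,X'$,
$$
\|\Psi_l(X)-\Psi_l(X')\|_{\rm av}\le(R\theta)^{N_l}\big(\|X-X'\|_{\rm av}+e^{-\theta}\big). \tag{7}
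$$
This is clear for $l=D$. Assume it for $l$, and drop the index $l$ from $\Psi,P,N,q$. Put $Y=W_lX^\circ$ and $S_M=P([Y]_M)$. Define $Y'$ and $S'_M$ from $X'$ in the same way.

Let $M\ge M_0:=8qR^2\theta$. Then $M/(4R^2)\ge4q$. By (3) and the first bound in (4),
$$
\|S_{2M}-S_M\|_{\rm av}\le(2eM)^q\,2R\,e^{-4qM}\le e^{-M},
$$
where we used $2eM\le e^{2M}$ and $2R\le e^M$. Both vectors are Lipschitz with constant $R(2eM)^q\le M^{3q}$. Applying (7) with parameters $(M^{3q},M)$ gives
$$
\|\Psi(S_{2M})-\Psi(S_M)\|_{\rm av}\le2M^{4qN}e^{-M}\le2(8qN)^{4qN}e^{-M/2}.
$$
Sum over $M=M_0,2M_0,4M_0,\dots$ and use (6). Since $M_0\ge8\theta$, we obtain
$$
\|\Psi(P(Y))-\Psi(S_{M_0})\|_{\rm av}\le\tfrac12(8qN)^{4qN}e^{-\theta}.
$$
The same bound holds for $Y'$.

Next, $\|S_{M_0}-S'_{M_0}\|_{\rm av}\le M_0^{2q}\|X-X'\|_{\rm av}$ by (4). Applying (7) with parameters $(M_0^{3q},\theta)$ gives
$$
\|\Psi(S_{M_0})-\Psi(S'_{M_0})\|_{\rm av}\le M_0^{6qN}\big(\|X-X'\|_{\rm av}+e^{-\theta}\big).
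$$
Since $R\theta\ge2$ and $N\le q$, both $M_0$ and $8qN$ are at most $(R\theta)^{3q}$. The three bounds therefore add up to at most
$$
(R\theta)^{19q^2N}\big(\|X-X'\|_{\rm av}+e^{-\theta}\big).
$$
This is (7) for $l-1$.

**Step 2: replacing one layer.** Fix $l$, and now let $Y=W_l(X^{l-1})^\circ$ be the input to layer $l$ of the original centered network. It is centered and 1-Lipschitz. Drop the index $l$ as before, put $S_M=P([Y]_M)$, and set $M_1=50KN$. Then $q=M_1^2$ and $M_1\ge200$.

We use the second bound in (4), which does not depend on the degree. For $M\ge M_1$, the vectors $S_M$ and $S_{2M}$ are $e^{4KM}$-Lipschitz, and
$$
\|S_{2M}-S_M\|_{\rm av}\le2e^{4KM-M^2/4}\le e^{-M^2/8}.
$$
Apply (7) with $R=e^{4KM}$ and $\theta=M^2/8\le e^{KM}$. This gives
$$
\|\Psi(S_{2M})-\Psi(S_M)\|_{\rm av}\le2e^{5KMN-M^2/8}\le2e^{-M^2/40}\le e^{-M}.
$$
By (3) and (5), we also have
$$
\|S_{M_1}-\psi(Y)\|_{\rm av}\le Ke^{-q}+2e^{-M_1^2/4}\le e^{-M_1^2/8}.
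$$
The same application of (7) bounds $\|\Psi(S_{M_1})-\Psi(\psi(Y))\|_{\rm av}$ by $e^{-M_1}$. Summing over $M=M_1,2M_1,\dots$ and using (6) yields
$$
\|\Psi_{l-1}(X^{l-1})-\Psi_l(X^l)\|_{\rm av}=\|\Psi(P(Y))-\Psi(\psi(Y))\|_{\rm av}\le3e^{-M_1}\le1/K.
$$
Adding these inequalities over $l=1,\dots,D$ proves the theorem. ∎

## Proof of Theorem 1

We first combine Theorems 2 and 3.

**Lemma 4.** *Given a centered network of depth $D$ with $K$-regular activations and their Taylor coefficients, one can compute $z$ with $\|z-\mathbb EX^D\|_{\rm av}\le(D+1)/K$ in at most $\exp(K^{C^D})\,n^{2.38}$ operations.*

*Proof.* By Theorem 3, it suffices to approximate $\mathbb E\tilde X^D$ within $1/K$.

A *diagram* is a labelled graph, with no bound on its vertex weights, together with a list of *legs* attached to vertices $v_1,\dots,v_j$. Its value is the random vector obtained by inserting the factor $:\!g_{i(v_1)}\cdots g_{i(v_j)}\!:$ into the graph sum. Call a diagram *admissible* if every bridge separates the root from at least one leg. An admissible diagram without legs is bridgeless.

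We show that each $\tilde X^l$ is a sum of admissible diagrams. The input $g$ is a single vertex with one leg. A layer consists of the following operations.

- *Centering* deletes exactly the diagrams without legs.
- *Multiplication by $W_l$* attaches a new root by one edge. Every remaining diagram has a leg, so this preserves admissibility.
- *A coordinatewise product* of two diagrams merges their roots and sums over partial matchings between their legs. By the Wick formula, each matched pair is replaced by an edge carrying the identity matrix.
- *Multiplication by a vector of Taylor coefficients* changes only the root weight. The constant term is a single vertex without legs.

It remains to check that products are admissible. A new edge is not a bridge, because the merged graph was already connected. So any bridge was a bridge in one factor, and it had a leg on its far side. Had that leg been matched, the new edge would connect the far side to the root through the other factor, avoiding the bridge. The leg is therefore still present.

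Taking expectations keeps only the diagrams without legs. Hence $\mathbb E\tilde X^D$ is a sum of bridgeless graph sums.

We now count these terms. Each is determined by an ordered rooted tree, which records the monomial chosen at every activation, and a matching of its input leaves. The tree has at most $B=(D+1)\prod_lq_l$ vertices. So there are at most $(4B)^B$ terms, each with at most $2B$ edges, and the rules above list them.

Vertex weights are bounded by $Ke^K\le8^K$. After rescaling its weights, each term is a labelled graph sum times a factor of at most $8^{KB}$.

Apply Theorem 2 to each of these graph sums and clip the result to $[-1,1]$. By Lemma 1, clipping does not increase any coordinate error, and afterwards each such error is at most $2$. The error in $\|\cdot\|_{\rm av}$ is thus at most $\sqrt{2\delta}$.

Choose $\delta$ so that $(4B)^B8^{KB}\sqrt{2\delta}=1/K$. Then $\log(1/\delta)$ is polynomial in $K$ and $B$, and $B\le(D+1)K^{36^D}$. The cost bound follows. ∎

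The next lemma makes the activations regular.

**Lemma 5.** *Let $\sigma$ be 1-Lipschitz with $\sigma(0)=0$, and let $\kappa\ge2$ be an integer. There is a $\kappa^3$-regular function $\psi$ with*
$$
|\psi(y)-\sigma(y)|\le\frac1\kappa+\frac{|y|^3}{6\kappa^2}.
$$
*Its first $q$ Taylor coefficients can be computed in $\operatorname{poly}(q,\kappa)$ operations. If this approximation is made in every coordinate, then $\|\psi(Y)-\sigma(Y)\|_{\rm av}\le2/\kappa$ for each centered 1-Lipschitz $Y$.*

*Proof.* Let $\mathcal B$ be the Bernstein polynomial of $\sigma$ of degree $\kappa^4$ on $[-\kappa,\kappa]$. On this interval it is bounded by $\kappa$. It is 1-Lipschitz there, because its derivative is an average of difference quotients of $\sigma$. The variance of the binomial distribution gives $|\mathcal B-\sigma|\le\kappa/\sqrt{\kappa^4}=1/\kappa$.

Put $\psi(y)=\mathcal B(\kappa\sin(y/\kappa))$. This function is 1-Lipschitz, and the pointwise bound follows from $|\kappa\sin(y/\kappa)-y|\le|y|^3/(6\kappa^2)$.

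Moreover, $\psi$ is a trigonometric polynomial bounded by $\kappa$, with frequencies at most $\kappa^3$. Bernstein's inequality gives $|\psi^{(j)}(0)|\le\kappa^{3j+1}$, so $\psi$ is $\kappa^3$-regular. Its coefficients are obtained by composing truncated power series. The last assertion follows from $\mathbb EY_a^6\le96$ and $\kappa\ge2$. ∎

The last lemma reduces general inputs to Gaussian ones.

**Lemma 6.** *Let $\omega$ be a real random variable of scale $s$, and let $\kappa\ge2$ be an integer. In $\operatorname{poly}(\kappa)$ operations one can construct a piecewise linear, $2s\kappa^5$-Lipschitz function $\varphi$ such that $\|\omega-\varphi(g_1)\|_{L^2}\le7s/\kappa$ under a suitable coupling.*

*Proof.* Let $Q$ be the quantile function of $\omega$, let $c=\mathbb E\omega$, and put $J=\kappa^4$. Use the coupling $\omega=Q(U)$ with $U=\Phi(g_1)$, where $\Phi$ is the Gaussian distribution function.

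For $u\in\mathbb R$, let $\bar Q(u)$ be the value of $Q$ at the nearest point of $[1/J,1-1/J]$. Monotonicity and the fourth moment bound give $|\bar Q-c|\le s\kappa$. By Hölder's inequality,
$$
\|Q(U)-\bar Q(U)\|_{L^2}\le s(2/J)^{1/4}+s\kappa(2/J)^{1/2}\le3s/\kappa.
$$

Let $\hat Q$ interpolate $\bar Q$ linearly at the multiples of $1/J$. Let $\chi$ be a 1-Lipschitz piecewise linear function with rational data and $|\chi-\Phi|\le1/J$, obtained by tabulating $\Phi$. Put $\varphi=\hat Q\circ\chi$. Its Lipschitz constant is at most $2s\kappa J=2s\kappa^5$.

Both $\bar Q(U)$ and $\varphi(g_1)$ lie between $\bar Q(U-2/J)$ and $\bar Q(U+2/J)$. The gap between these two values is at most $2s\kappa$, and its mean is at most $2s\kappa\cdot4/J$. Its $L^2$ norm is therefore at most $4s/\kappa$. ∎

*Proof of Theorem 1.* First let the network be normalized, with input $g$. Run Algorithm 2 with $\kappa=\lceil3D/\epsilon\rceil$ and $K=\kappa^3$. By Lemma 4,
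$$
\|z^l-\mathbb EX^l\|_{\rm av}\le(D+1)/K\le1/\kappa.
$$
Put $E_l=\|a^l-m^l-(X^l)^\circ\|_{\rm av}$, so that $E_0=0$. At step $l$, the vector $Y=W_l(X^{l-1})^\circ$ is centered and 1-Lipschitz. The Lipschitz property of the layer, Lemma 5 and the definition of $m^l$ give, respectively,
$$
\begin{aligned}
\|a^l-\sigma^l(\mu+Y)\|_{\rm av}&\le E_{l-1},\\
\|\sigma^l(\mu+Y)-\sigma^l(\mu)-X^l\|_{\rm av}&\le2/\kappa,\\
\|\sigma^l(\mu)+X^l-m^l-(X^l)^\circ\|_{\rm av}&\le1/\kappa.
\end{aligned}
$$
Hence $E_D\le3D/\kappa\le\epsilon$. Taking expectations gives $\|\mathbb Ea^D-m^D\|\le\epsilon\sqrt n$, and the last affine map does not increase this error. The cost is dominated by $D$ applications of Lemma 4, which is within the stated bound.

In general, apply Lemma 6 independently to each input coordinate with $\kappa_0=\lceil14/\epsilon\rceil$. Since $F$ is $L$-Lipschitz,
$$
\|\mathbb EF(\omega)-\mathbb EF(\varphi(g))\|\le\tfrac12\epsilon Ls\sqrt n.
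$$
The map $F\circ\varphi$ is a network of depth $D+1$ and norm bound $2Ls\kappa_0^5$. Normalize it and apply the Gaussian case with accuracy $\epsilon/(4\kappa_0^5)$. This adds an error of at most $\tfrac12\epsilon Ls\sqrt n$. The new accuracy is at least a fixed power of $\epsilon$, so the cost has the stated form after increasing $C$. ∎

## Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* The set $\mathcal X$ has diameter at most $2\sqrt n$. One closed-loop step is Lipschitz in the state with constant $\Lambda=L(1+L)$. Choose $H\ge1$ and $\delta>0$ such that
$$
L\Lambda^t\Big(2\rho^H+\frac{2L\delta}{1-\rho}\Big)\le\frac\epsilon4. \tag{8}
$$

**Actions concentrate.** Fix an initial state. For $j<H$, the action $u_j=\pi(x_j)$ is a function of at most $Hn$ independent disturbance coordinates. It has a Lipschitz constant $L'$ depending only on $L$ and $H$. Lemma 6 and the Gaussian variance bound give, for every integer $\kappa\ge2$,
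$$
\big(\mathbb E\|u_j-\mathbb Eu_j\|^2\big)^{1/2}\le L's\big(7\sqrt{Hn}/\kappa+2\kappa^5\sqrt r\big).
$$
Choose $\kappa$, and then $n_0$, so that this is at most $\delta\sqrt n$ for all $n\ge n_0$. These choices depend only on the fixed parameters.

**The tests.** Let $n\ge n_0$. Take a grid in $\mathcal U$ that has a point within $\delta\sqrt n$ of every action, with size bounded in terms of $r$ and $\delta$. For each sequence $\hat u_0,\dots,\hat u_{H-1}$ of grid points, the test trajectory $\hat x$ starts at $0$, uses these actions, and then follows $\pi$ for $t$ steps. Its *value* is $\mathbb Eh(\hat x_{H+t})$.

The map from the disturbances to $h(\hat x_{H+t})$ is a network, in which identity activations carry states and unused disturbances forward. It has width $O(n)$. After $f,\pi,h$ are normalized, its depth and norm bound are bounded in terms of the fixed parameters. Theorem 1 therefore estimates each value within $\epsilon\sqrt n/4$ in $O(n^{2.38})$ operations.

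The number of tests is bounded independently of $n$. The verifier accepts if every estimate is at most $-3\epsilon\sqrt n/4$.

**The tests cover all initial states.** Given $x_0=x$, choose each $\hat u_j$ within $\delta\sqrt n$ of $\mathbb Eu_j\in\mathcal U$. Drive the true and test trajectories by the same disturbances, and put $E_j=(\mathbb E\|x_j-\hat x_j\|^2)^{1/2}$.

For $j<H$, first replace $u_j$ by $\hat u_j$, and then apply (A3) conditionally on the past. This gives
$$
E_{j+1}\le2L\delta\sqrt n+\rho E_j,\qquad E_0\le2\sqrt n.
$$
The last $t$ steps multiply the distance by at most $\Lambda^t$. By (8),
$$
|\mathbb E_xh(x_{H+t})-\mathbb Eh(\hat x_{H+t})|\le\epsilon\sqrt n/4. \tag{9}
$$

**Small dimensions.** If $n<n_0$, use instead the closed-loop trajectories of length $t$ that start on a grid in $\mathcal X$ with covering radius $\epsilon\sqrt n/(4L\Lambda^t)$. Their number is bounded in terms of the fixed parameters. Every $\mathbb E_xh(x_t)$ is within $\epsilon\sqrt n/4$ of one of their values. The acceptance rule is unchanged.

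**Part 1.** If the verifier accepts, every test has value at most $-\epsilon\sqrt n/2$. Hence
$$
\mathbb E_xh(x_{H+t})\le-\epsilon\sqrt n/4\qquad(x\in\mathcal X).
$$
For $n\ge n_0$ this follows from (9). For $n<n_0$ the inequality holds at time $t$ for all $x$, and so at time $H+t$ by the Markov property.

If $\mathcal X_s=\mathcal X$, then $T=0$. Otherwise $h$ is positive somewhere, so $h\ge-2L\sqrt n$ on $\mathcal X$. It follows that $\mathbb P_x[x_{H+t}\in\mathcal X_s]\ge\epsilon/(8L)$ for every $x$. By the Markov property,
$$
\mathbb P_x[T>j(H+t)]\le\big(1-\epsilon/(8L)\big)^j.
$$
Summing gives $\mathbb E_xT\le8L(H+t)/\epsilon$. If the target is closed under the dynamics, trajectories stay in it from time $T$ on.

**Part 2.** Each test ends with $t$ closed-loop steps from a possibly random state of $\mathcal X$, using fresh disturbances. Its value is therefore at most $-\epsilon\sqrt n$, and the verifier accepts.

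**Part 3.** By the RSM bound, closedness and Markov's inequality, $x_t$ lies outside $\{h\le-2\epsilon\sqrt n\}$ with probability at most $\epsilon/(2L)$. This set is nonempty, so $h\le-2\epsilon\sqrt n+2L\sqrt n$ on $\mathcal X$. Thus $\mathbb E_xh(x_t)\le-\epsilon\sqrt n$, and part 2 applies. ∎

*Proof of Proposition 1.* We use the following form of the PCP theorem (Feige 1998). Consider 3-CNF formulas in which each of $m$ variables occurs in five of the $N=5m/3$ clauses. For some $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses.

Put $n=4N$ and $\mathcal X=[-1,1]^m$. Represent literals by the functions $\ell(x)=\pm x_i$, and set
$$
h(x)=\frac1{\sqrt n}\Big(\frac{\gamma N}2-\sum_{\text{clauses }c}\ \min_{\ell\in c}\,(1-\ell(x))\Big).
$$
Minima can be computed with identity and absolute value neurons. The hidden weight matrices have bounded absolute row and column sums, and the output row has bounded Euclidean norm. So $h$ is a network of width $n$ with constant depth and norm bound.

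Take $f(x,u,\omega)=x$ if $\rho=1$ is allowed. If $r$ may grow, take $\mathcal U=\mathcal X$, $f(x,u,\omega)=u$ and $\pi(x)=x$, for which $\rho=0$. In both cases the state never moves.

If the formula is satisfiable, then $h>0$ at a satisfying assignment. The target is never reached from that state, so the verifier must reject. In the other case, rounding any $x$ to signs shows that at least $\gamma N$ of the nonnegative summands are at least one. Then $h\le-\gamma\sqrt n/8$ on $\mathcal X$, so the verifier must accept with $\epsilon=\gamma/8$ and $t=1$. It therefore solves an NP-hard problem. ∎
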